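# An elementary proof of the radius scaling law for error controlled precision matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashlak (2019) estimates a sparse precision matrix by repeatedly shrinking a ball in the operator norm. The main theorem of that article matches a factor $\gamma^{-1}$ in the nominal false positive rate with a factor $\gamma^{-1/2}$ in the radius, and its proof rests on the Bai–Yin theorem. We give a short, self-contained proof that uses no limit theorem for random matrices. It covers both the iterates of the algorithm and the Bernoulli model that replaces them in the original argument. The printed statement has an inverted ratio and omits conditions used in its proof, and we correct both points.

## 1 Introduction

A network on $p$ nodes has about $p^2/2$ possible edges, so even a modest false positive rate can bury a sparse graph in spurious ones. Kashlak (2019), building on work for covariance matrices by Kashlak & Kong (2021), treats this rate as the tuning parameter. A debiased estimator, such as that of Janková & van de Geer (2015), is thresholded in stages, and each stage multiplies its distance from the identity by $\gamma^{-1/2}$. The theorem titled *Controlled False Positives* in that article is the reason for this factor.

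The original proof passes from a Hoeffding inequality to an $\varepsilon$-net bound and then to the theorem of Bai & Yin (1988). The net gives only an order of magnitude, which cannot determine a ratio. The work is therefore done by the Bai–Yin theorem, whose usual proof counts long closed walks for the upper bound and uses the semicircle law for the lower bound (Tao, 2012). One could now substitute the universality theorem of Brailovskaya & van Handel (2024), proved by cumulant expansions and later by exchangeable counterparts (Tropp, 2026a). A shorter comparison by Tropp (2026b) is one-sided and relies on Stahl's theorem on the trace exponential. Each of these routes imports a substantial result.

Our approach finds the ratio of two norms without evaluating either one. For the algorithm, the triangle inequality suffices. For the Bernoulli model, we differentiate a smoothed norm with respect to the proportion of retained entries. With square root scaling, this derivative is exactly a sum of trapezoid rule errors, and so it is small. No nets, walk counts or limiting spectra are needed, and the entries may have unequal variances.

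Several ingredients are borrowed. Comparison through third derivatives of a smooth maximum is Lindeberg's method as used by Chatterjee (2005), and Tropp (2026b) applies that method to the trace exponential. Lemma 1 is a matrix version of the smooth maximum bounds of Chernozhukov et al. (2013). The inequality in Lemma 2 also follows from Brailovskaya & van Handel (2024), so our contribution there is the direct proof. Lemma 3 is a special case of Theorem 1.2 of Aden-Ali (2025), whose argument we reproduce; see also Catoni & Giulini (2017).

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product and $C$ for an absolute constant that may change between lines. For $i<j$, the matrix $H_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, so $\|H_{ij}\|=1$. A *mask* $B_t$ is a symmetric matrix with zero diagonal and independent $\mathrm{Bernoulli}(t)$ entries above the diagonal, drawn independently of everything else.

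### 2.2 Initial Estimator

Let $\Omega$ be a $p\times p$ precision matrix and $\hat\Omega_0$ a symmetric estimator of it. As in Kashlak (2019), both are normalized to have unit diagonal. As in the proof given there, their entries are bounded. We take the bound to be 1, since any other fixed bound is handled by rescaling $\hat\Omega_0-I_p$.

### 2.3 Thresholding and Masking

Kashlak (2019) uses the symbol $\hat\Omega_s$ in two senses, and we treat both. Fix $\gamma>1$ and write $r_s=\|\hat\Omega_s-I_p\|$.

**(T) Thresholding.** Set the off-diagonal entries of $\hat\Omega_s$ to zero, one symmetric pair at a time, in increasing order of magnitude, with ties broken by a fixed rule. Let $\hat\Omega_{s+1}$ be the first matrix in this sequence within distance $\gamma^{-1/2}r_s$ of $I_p$. This is the hard thresholding algorithm that defines $\hat\Omega_s$ in the original article.

**(M) Masking.** The entries of $\hat\Omega_0$ above the diagonal are independent, and
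$$\hat\Omega_s=I_p+B_\alpha\circ(\hat\Omega_0-I_p),\qquad \alpha=\gamma^{-s}.$$
Each null entry is thus kept with probability $\alpha$. This is the model in which the original proof is carried out.

### 2.4 Theoretical Guarantees

**Theorem 1** (Kashlak, 2019, corrected). *Fix $\gamma>1$ and an integer $s\ge0$. As $p\to\infty$, suppose that $\|\Omega\|=o(p^{1/2})$, that $\|\mathrm E\hat\Omega_0-\Omega\|=o(\gamma^sp^{1/2})$, and that for some constant $c>0$,*
$$\mathrm E\|\hat\Omega_0-I_p\|\ge c\,p^{1/2}.\tag{1}$$
*Then, under either* (T) *or* (M),
$$\text{(a)}\quad\frac{\mathrm E\|\hat\Omega_{s+1}-\Omega\|}{\mathrm E\|\hat\Omega_{s}-\Omega\|}=\gamma^{-1/2}+o(1),\qquad\text{(b)}\quad\frac{\mathrm E\|\hat\Omega_{s+1}-I_p\|}{\mathrm E\|\hat\Omega_{s}-I_p\|}=\gamma^{-1/2}+o(1).$$

The proof is in Section 4. The original statement also assumes that $\Omega$ is sparse, which is not needed. Under (T) the bias condition is not needed either, and the entries may be arbitrarily dependent.

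**Remark 1.** The right-hand sides are printed in Kashlak (2019) as $\{1+o(1)\}/\{\gamma^{-1/2}+o(1)\}$, which tends to $\gamma^{1/2}>1$. This cannot hold, because the algorithm forces $r_{s+1}\le\gamma^{-1/2}r_s$. Exchanging $s$ and $s+1$ in the printed formulas gives (a) and (b) above, in agreement with the text that introduces the theorem.

**Remark 2.** Condition (1) is absent from the printed statement. The original proof assumes it when it takes a lower bound of order $p^{1/2}$ from the Bai–Yin theorem. It holds whenever the off-diagonal entries have variance at least a fixed $\sigma^2>0$. Indeed, the first column $v$ of $\hat\Omega_0-I_p$ has $|v|\le p^{1/2}$, so
$$\mathrm Er_0\ge\mathrm E|v|\ge p^{-1/2}\,\mathrm E|v|^2\ge\sigma^2(p-1)p^{-1/2}.$$

## 3 Examples

The following examples mark the limits of the statement. They play no part in its proof.

*Condition (1) cannot be dropped.* Let $\hat\Omega_0=\Omega=I_p+H_{12}/2$ and $s\ge1$. Under (T) we have $\hat\Omega_s=I_p$, so ratio (a) equals 1. Under (M) we have $\mathrm Er_s=\gamma^{-s}/2$, so ratio (b) equals $\gamma^{-1}$.

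*The rate cannot decay arbitrarily with $p$.* The original proof discards terms of size $o(p^{1/2})$, so it too treats $s$ as fixed. Under (T), inequality (5) below extends the theorem to every sequence $\alpha=\gamma^{-s}$ with $\alpha p/\|\Omega\|^2\to\infty$. Under (M) this extension is false. Take $\Omega=I_p$, all off-diagonal entries of $\hat\Omega_0$ equal to $1/2$, and $\alpha\asymp p^{-3/4}$, so that the three growth conditions hold. The norm of $B_\alpha$ lies between its smallest and largest row sums. Chernoff's bound then gives $\mathrm Er_s\sim\alpha p/2$, and both ratios tend to $\gamma^{-1}$.

*Under* (T) *the rate $\gamma^{-s}$ is only nominal.* If the thresholds are instead chosen to achieve that false positive rate, the conclusion can fail. Take $\Omega=I_p$, $\gamma=2$, and independent entries uniform on $[-1,1]$. The thresholds $1/2$ and $3/4$ give rates $1/2$ and $1/4$, and leave entries of variance $7/24$ and $37/192$. A Wigner matrix whose entries have a fixed bounded centred law of variance $\sigma^2$ has expected norm $\{2\sigma+o(1)\}p^{1/2}$ (Tao, 2012, Section 2.3). The ratios for $s=1$ therefore tend to $(37/56)^{1/2}$.

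## References

Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

Bai, Z. D. & Yin, Y. Q. (1988). Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. *Ann. Probab.* **16**, 1729–1741.

Brailovskaya, T. & van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**. arXiv:2201.05142.

Catoni, O. & Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. & Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

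Janková, J. & van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* **9**, 1205–1229.

Kashlak, A. B. (2019). Non-asymptotic error controlled sparse high dimensional precision matrix estimation. arXiv:1903.10988.

Kashlak, A. B. & Kong, L. (2021). Nonasymptotic support recovery for high-dimensional sparse covariance matrices. *Stat* **10**, e316.

Tao, T. (2012). *Topics in Random Matrix Theory*. American Mathematical Society.

Tropp, J. A. (2026a). Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803.

Tropp, J. A. (2026b). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

## 4 Proofs

The lemmas are needed only for (M). For a symmetric $p\times p$ matrix $M$, define
$$F(M)=\log\operatorname{tr}(e^M+e^{-M}),\qquad w_{ij}(M)=\frac{(\cosh M)_{ii}+(\cosh M)_{jj}}{\operatorname{tr}\cosh M}.$$
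Directly from these definitions,
$$\|M\|\le F(M)\le\|M\|+\log(2p),\qquad \sum_{i<j}w_{ij}(M)=p-1.\tag{2}$$
The weights control the third derivatives of $F$.

**Lemma 1.** *The function $f(x)=F(M+xH_{ij})$ satisfies $|f'''(x)|\le Cw_{ij}(M)$ for $|x|\le1$.*

*Proof.* Let $H=\operatorname{diag}(H_{ij},-H_{ij})$ and $N=\operatorname{diag}(M,-M)+xH$. The matrix $P=H^2$ is a coordinate projection of rank 4, and $H=PHP$. Put $g=\operatorname{tr}e^N$ and $h=\operatorname{tr}(Pe^N)$. Then $f=\log g$, and $w=h/g\le1$ equals $w_{ij}(M)$ at $x=0$.

Consider traces of the form
$$\operatorname{tr}(Q_1e^{u_1N}\cdots Q_ke^{u_kN}),\qquad Q_l\in\{H,P\},\quad u_l\ge0,\quad \textstyle\sum_lu_l=1.\tag{3}$$
Both $g'=\operatorname{tr}(He^N)$ and $h$ have this form. By Duhamel's formula $\frac{d}{dx}e^{uN}=\int_0^ue^{aN}He^{(u-a)N}\,da$, the derivative of such a trace is an average of such traces.

For a unit vector $v$ in the range of $P$ and $u\in[0,1]$, Jensen's inequality gives $v^{\mathsf T}e^{uN}v\le(v^{\mathsf T}e^Nv)^u\le h^u$. Hence (3) has absolute value at most $4\prod_l\|Pe^{u_lN}P\|\le4h$. The same bound follows for $g'$, $g''$, $g'''$ and $h'$. Therefore
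$$|f'''|=\left|\frac{g'''}{g}-\frac{3g'g''}{g^2}+\frac{2(g')^3}{g^3}\right|\le Cw,\qquad|(\log w)'|=\left|\frac{h'}h-\frac{g'}g\right|\le8.$$
The second bound gives $w\le e^8w_{ij}(M)$ for $|x|\le1$. ∎

The next lemma is the source of the square root.

**Lemma 2.** *Let $A$ be symmetric with zero diagonal and with independent mean zero entries in $[-1,1]$ above the diagonal. For $1/p\le\alpha\le1$,*
$$\big|\mathrm E\|B_\alpha\circ A\|-\alpha^{1/2}\,\mathrm E\|A\|\big|\le C(\alpha p)^{1/3}\log(2p).$$

*Proof.* Let $\theta=(\alpha p)^{-1/3}\le1$. For $t\in[\alpha,1]$, set
$$X=\theta(\alpha/t)^{1/2}A,\qquad\psi(t)=\mathrm EF(B_t\circ X).$$
Let $f_{ij}(x)$ be the value of $F$ at $B_t\circ X$ after its entries $(i,j)$ and $(j,i)$ are replaced by $x$. This random function depends on neither $A_{ij}$ nor $(B_t)_{ij}$.

Write $\psi$ as a finite sum over the values of the mask and apply the product rule. Differentiating the probabilities $t$ and $1-t$ attached to the pair $(i,j)$ contributes $\mathrm E\{f_{ij}(X_{ij})-f_{ij}(0)\}$, as in the Margulis–Russo formula. The entry $X_{ij}$ is present with probability $t$ and has derivative $-X_{ij}/(2t)$, so it contributes $-\mathrm E\{X_{ij}f'_{ij}(X_{ij})\}/2$. Since $\mathrm E\{X_{ij}f'_{ij}(0)\}=0$ by independence,
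$$\psi'(t)=\sum_{i<j}\mathrm E\left[\int_0^{X_{ij}}f_{ij}'(x)\,dx-\frac{X_{ij}}2\big\{f_{ij}'(0)+f_{ij}'(X_{ij})\big\}\right].$$

Each bracket is the error of the trapezoid rule for $f'_{ij}$. Its absolute value is at most $|X_{ij}|^3\max|f_{ij}'''|/12$, with the maximum taken between $0$ and $X_{ij}$. As $|X_{ij}|\le1$, Lemma 1 bounds this by $C|X_{ij}|^3w_{ij}(B_t\circ X)$. Summing the weights by (2),
$$|\psi'(t)|\le Cp\,\theta^3(\alpha/t)^{3/2}=C\alpha^{1/2}t^{-3/2}.$$
Integration gives $|\psi(1)-\psi(\alpha)|\le2C$. By (2) again, $\psi(\alpha)$ and $\psi(1)$ lie within $\log(2p)$ of $\theta\,\mathrm E\|B_\alpha\circ A\|$ and $\theta\alpha^{1/2}\mathrm E\|A\|$, respectively. Dividing by $\theta$ completes the proof. ∎

We also need to know that a bias of size $o(p^{1/2})$ is still $o(p^{1/2})$ after masking.

**Lemma 3.** *Let $D$ be deterministic and symmetric, with zero diagonal, entries in $[-1,1]$ and $\|D\|=d$. For $\alpha\in[0,1]$,*
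$$\mathrm E\|B_\alpha\circ D\|\le d+2(d^2+dp^{1/2})^{1/2}.$$

*Proof.* We may assume $d>0$. Put $m=d^2+dp^{1/2}$ and $R=B_\alpha\circ D-\alpha D$. For $z=(u,v)\in\mathbb R^p\times\mathbb R^p$, let
$$G(z)=m^{-1/2}u^{\mathsf T}Rv-\frac1{4m}\sum_{i,j}D_{ij}^2u_i^2v_j^2.$$
Hoeffding's (1963) lemma states that $\mathrm Ee^{a(b-\alpha)}\le e^{a^2/8}$ for real $a$ and $b\sim\mathrm{Bernoulli}(\alpha)$. Applying it to each pair $i<j$, with $(u_iv_j+u_jv_i)^2\le2(u_i^2v_j^2+u_j^2v_i^2)$, gives $\mathrm Ee^{G(z)}\le1$. Let $\pi$ be the standard Gaussian measure on $\mathbb R^{2p}$ and $Z=\int e^G\,d\pi$. Then $\mathrm E\log Z\le\log\mathrm EZ\le0$.

For a given $R$, choose $z=(u,v)$ with $|u|^2=|v|^2=m$ and $u^{\mathsf T}Rv=m\|R\|$. A shift of variables and Jensen's inequality give
$$\log Z=\log\int e^{G(z+\xi)-z^{\mathsf T}\xi-m}\,d\pi(\xi)\ge m^{1/2}\|R\|-\frac1{4m}\sum_{i,j}D_{ij}^2(u_i^2+1)(v_j^2+1)-m.$$
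Every row and column of $D$ has length at most $d$, so the sum is at most $m^2+2md^2+pd^2\le4m^2$. Taking expectations yields $\mathrm E\|R\|\le2m^{1/2}$, and $\|\alpha D\|\le d$. ∎

*Proof of Theorem 1.* It is enough to show that, for each fixed $s$,
$$\mathrm Er_s=\gamma^{-s/2}\,\mathrm Er_0+o(p^{1/2}).\tag{4}$$
Indeed, $\|\hat\Omega_s-\Omega\|$ differs from $r_s$ by at most $\|\Omega\|+1=o(p^{1/2})$. By (1) and (4), both quantities then have expectation $\{\gamma^{-s/2}+o(1)\}\mathrm Er_0$, and division gives (a) and (b).

Under (T), if $r_s>0$, the matrix just before the last deletion is farther than $\gamma^{-1/2}r_s$ from $I_p$. That deletion changes the matrix by at most 1 in norm. Thus $\gamma^{-1/2}r_s-1\le r_{s+1}\le\gamma^{-1/2}r_s$, which also holds if $r_s=0$. Iterating,
$$0\le\gamma^{-s/2}r_0-r_s\le(1-\gamma^{-1/2})^{-1},\tag{5}$$
and (4) follows. The same argument applies when the stopping point is found by bisection, since bisection also ends at two consecutive matrices, one outside the ball and one inside.

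Under (M), let $A=\hat\Omega_0-\mathrm E\hat\Omega_0$ and $D=\mathrm E\hat\Omega_0-I_p$, so that $r_0=\|A+D\|$ and $r_s=\|B_\alpha\circ(A+D)\|$. The assumptions on $\Omega$ and on the bias give $\|D\|=o(p^{1/2})$. By the triangle inequality,
$$|\mathrm Er_s-\alpha^{1/2}\mathrm Er_0|\le\big|\mathrm E\|B_\alpha\circ A\|-\alpha^{1/2}\mathrm E\|A\|\big|+\mathrm E\|B_\alpha\circ D\|+\|D\|.$$
The first term on the right is $O(p^{1/3}\log p)$ by Lemma 2 applied to $A/2$, and the second is $o(p^{1/2})$ by Lemma 3. Since $\alpha^{1/2}=\gamma^{-s/2}$, this proves (4). ∎
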